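# Learning the Parameters of One-Layer ReLU Generative Models at Every Bias Level

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many i.i.d. samples of $x=\mathrm{ReLU}(Wz+b)\in\mathbb R^d$, with $z$ a hidden standard Gaussian, are needed to recover $WW^T$ and $b$. For $b\ge0$, Wu, Dimakis and Sanghavi reach normalized Frobenius error $\epsilon$ with $\widetilde O(\ln(d)/\epsilon^2)$ samples and $\widetilde O(d^2/\epsilon^2)$ time. They leave bounded negative biases as an open problem, which we solve.

If every bias is at least $-\eta$ times the norm of its row of $W$, then on the order of $\epsilon^{-2}+e^{\Theta(\eta^2/\epsilon)}$ samples are necessary and sufficient. The bound does not depend on $d$ and needs no assumption on $W$. For fixed $\eta>0$ we find the exact exponent: the sample complexity is $\exp((1+o(1))\eta^2/(\sqrt8\,\epsilon))$. In spectral norm the sample complexity is $e^{\Theta(\eta^2)}r/\epsilon^2+e^{\Theta(\eta^2/\epsilon)}$, where $r$ is the stable rank of $W$. In the original case $b\ge0$, our algorithm uses $O(1/\epsilon^2)$ samples and returns its estimate in factored form in $O(d/\epsilon^2)$ time.

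## 1 Introduction

A generative network turns Gaussian noise into data, and one would like to know whether its weights can be recovered from its outputs. Wu, Dimakis and Sanghavi [WDS19] studied this question for a single ReLU layer. A ReLU unit hides its input whenever that input is negative, and the bias controls how often this happens. We therefore classify models by how negative the bias may be.

**Definition 1.** For $W\in\mathbb R^{d\times k}$ and $b\in\mathbb R^d$, write $\mathcal D(W,b)$ for the law of $\mathrm{ReLU}(Wz+b)$ with $z\sim\mathcal N(0,I_k)$. The model has *bias level* $\eta\ge0$ if $b(i)\ge-\eta\|W(i,:)\|$ for every $i$.

This law depends on $W$ only through $\Sigma=WW^T$, so the task is to estimate $\Sigma$ and $b$. We consider a Frobenius guarantee and a spectral guarantee:

$$\|\widehat\Sigma-\Sigma\|_F\le\epsilon\|W\|_F^2,\qquad \|\widehat b-b\|\le\epsilon\|W\|_F,\tag{F}$$

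$$\|\widehat\Sigma-\Sigma\|\le\epsilon\|W\|^2,\qquad \|\widehat b-b\|\le\epsilon\|W\|.\tag{S}$$

The main theorem of [WDS19] obtains (F) at bias level $0$, with probability $1-\delta$, from $n=\widetilde O(\epsilon^{-2}\ln(d/\delta))$ samples in $\widetilde O(nd^2)$ time. At level $\eta>0$ their error bound stops improving once it reaches order $\eta$. They ask for an algorithm that handles bounded negative biases. Our results are the following.

- **Every bias level.** Algorithm 1 achieves (F) with $O\big((\epsilon^{-2}+e^{O(\eta^2/\epsilon)})\ln(1/\delta)\big)$ samples (Theorem 1). The $\epsilon^{-2}$ rate thus extends from $\eta=O(\epsilon)$ to $\eta$ of order $\sqrt{\epsilon\ln(1/\epsilon)}$.
- **Spectral norm.** The same algorithm achieves (S) with $O\big((e^{O(\eta^2)}r\epsilon^{-2}+e^{O(\eta^2/\epsilon)})\ln(1/\delta)\big)$ samples, where $r=\|W\|_F^2/\|W\|^2\le\min(d,k)$ (Theorem 1).
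- **Non-negative bias.** At $\eta=0$ the algorithm runs in time linear in the size of its input. It achieves (S) with $O((r+\ln(1/\delta))/\epsilon^2)$ samples, which is the optimal number even without the ReLU (Theorem 1).
- **Lower bounds.** For constant $\delta$, both sample bounds are optimal up to the universal constants in front and in the exponents (Theorems 2 and 3). In particular, the best accuracy in (F) from $n$ samples has order
$$\frac1{\sqrt n}+\frac{\eta^2}{\ln n}$$
whenever this quantity is below a small constant.
- **Exact exponents.** For fixed $\eta>0$ and $\epsilon\to0$, the logarithm of the sample complexity is asymptotic to $\eta^2/(\sqrt8\,\epsilon)$ for (F). For (S) with bounded $r$, it is asymptotic to $\eta^2/(4\epsilon)$ (Theorem 4).

**Notation.** The symbol $\|\cdot\|$ is the Euclidean norm of a vector or the spectral norm of a matrix, and $\circ$ is the entrywise product. Put $\sigma_i=\|W(i,:)\|$, $\rho_{ij}=\Sigma(i,j)/(\sigma_i\sigma_j)$ and $R=(\rho_{ij})$. The standard normal density and upper tail are $\phi$ and $Q$, and $a_+=\max(a,0)$.

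For a random scalar, vector or matrix, $\|X\|_{L_p}=(\mathbb E\|X\|^p)^{1/p}$. For $q=1,2$, the Orlicz norm $\|X\|_{\psi_q}$ is the least $s$ with $\mathbb Ee^{|X/s|^q}\le2$. We use the standard Hoeffding, Bernstein and Chernoff inequalities [Ver18].

The letters $C,c$ denote positive universal constants, and $L$ denotes a quantity of the form $Ce^{C\eta^2}$. All three may change from line to line.

## 2 Related Work

**ReLU generative models.** The algorithm of [WDS19] estimates row norms and biases one coordinate at a time, then estimates each angle from an orthant probability. We keep the first of these ideas, and we use the median, as a footnote there suggests. That paper also proves an $\Omega(e^{\eta^2/2})$ lower bound from a single unit that rarely fires. Our bound $e^{\Omega(\eta^2/\epsilon)}$ applies even when every unit fires on 49% of the samples.

Bulusu et al. [BJGV22] allow outliers but keep $b\ge0$. Jalal et al. [JKURP23] learn one-layer models in total variation from polynomially many samples without restricting the bias. Claim 1 below shows why this does not give parameter recovery from polynomially many samples.

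**Truncated and censored Gaussians.** Daskalakis et al. [DGTZ18] estimate a Gaussian truncated to a set of constant mass. Bhattacharyya et al. [BDGW25] apply this to pairs of coordinates in a censoring model that includes ours. They obtain $\|\widehat\Sigma-\Sigma\|_F\le\epsilon\|\Sigma\|$ from $\widetilde O(d^2/(\alpha\epsilon^2))$ samples, provided every pair is observed with probability at least a constant $\alpha$. A bound on the bias level gives no positive lower bound on $\alpha$, and rarely observed pairs are what determine our rates.

Estimating truncated models through integration by parts is an old idea [Ame74, Hyv07]. The distance to the boundary, which we use as a weight in Lemma 5, appears in [LKW22]. Our analysis adds bounds that remain valid as the observed mass tends to zero.

**Covariance estimation in spectral norm.** Koltchinskii and Lounici [KL17] give the dimension-free rate for fully observed Gaussians, and [CS26] treats cross-covariances. For estimators built from signs, see [MZ14, BK18, DMR22]. We borrow from this literature the strategy of separating a linear term from a remainder. Barber and Kolar [BK18] show that Gaussian sign vectors are sub-Gaussian, with a constant depending on the condition number. We avoid that dependence by using the Gaussian Brascamp–Lieb inequality in the form given in [CDP15]. Our linear statistic is a one-sided version of Bussgang's identity [Bus52].

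## 3 Identifiability

At a positive bias level, two nearly opposite rows almost never fire together. The angle between them then has very little effect on the distribution.

**Claim 1.** *For $\gamma\in[0,1]$, let $P_\gamma=\mathcal D(W,b)$, where $W$ has two unit rows with inner product $\gamma-1$ and $b=(-\eta,-\eta)$. If $\gamma>0$, then $\mathrm{TV}(P_0,P_\gamma)\le\min\{1/2,\,e^{-\eta^2/\gamma}\}$.*

*Proof.* Let $\alpha$ be the mass that $P_\gamma$ gives to the open positive quadrant. The law $P_0$ gives it no mass, and the two laws have the same marginals. Hence on each open half-axis $P_\gamma\le P_0$ as measures, with total deficit $\alpha$. At the origin $P_\gamma$ has excess $\alpha$. So the distance equals $2\alpha$.

The correlation is non-positive, so $\alpha\le1/4$. The two coordinates of $Wz$ sum to a Gaussian of variance $2\gamma$, so $\alpha\le Q(2\eta/\sqrt{2\gamma})\le\frac12e^{-\eta^2/\gamma}$. ∎

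Thus $n$ samples cannot resolve correlations within about $\eta^2/\ln n$ of $-1$. The next section shows that this is the only source of error beyond a term of order $n^{-1/2}$.

## 4 Algorithm

The algorithm receives $\eta$, $\delta$, and three independent batches $(x_m)$, $(x'_m)$, $(x''_m)$ of $n$ samples each. Put
$$t=\ln(8/\delta)\ge2,\qquad \nu=n/t.$$
Let $g_m,g'_m,g''_m\sim\mathcal N(0,R)$ be the hidden standardized inputs, so that $x_m(i)=(\sigma_ig_m(i)+b(i))_+$. Proofs not given in this section are in the appendices.

A zero row of $W$ gives the constant coordinate $b(i)\ge0$. The formulas below recover its parameters exactly, so we assume all $\sigma_i>0$. The algorithm commutes with rescaling, so in all upper-bound proofs we also assume $\|\Sigma\|=1$. Then $\Sigma^2\preceq\Sigma$, and

$$\sum_i\sigma_i^2=r,\qquad \sum_j\Sigma(i,j)^2\le\sigma_i^2.\tag{1}$$

### 4.1 Intuition

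For standard normals $g,g'$ with correlation $\rho$, we have $\mathrm{Cov}(g_+,\mathbf 1(g'>0))=\rho/(2\sqrt{2\pi})$. When $b\ge0$, both quantities can be computed from the data once the biases and row norms are known. The identity is linear in $\rho$, so one matrix product estimates all of $\Sigma$.

With a negative bias we must threshold above the mean, and the covariance becomes nonlinear in $\rho$. We correct for this using a separate pilot estimate of each $\rho_{ij}$. The correction has zero derivative at $\rho=0$, which keeps the pilot errors of the many weakly correlated pairs from accumulating in spectral norm.

> **Algorithm 1: Estimating $\Sigma$ and $b$ at bias level $\eta$**
>
> 1. From the first batch, compute $\mu_i,\widehat\tau_i,\widehat\sigma_i,\widehat b(i)$ for each $i$ by (3).
> 2. From the other two batches, form $U,V\in\mathbb R^{d\times n}$ by (4).
> 3. If $\eta=0$, return $\widehat b$ and $\widehat\Sigma=UV^T/(2n)$, stored as the pair $(U,V)$.
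> 4. Otherwise compute each $\widehat\rho_{ij}$ by (6). Set $\widehat\Gamma(i,j)=\widehat\sigma_i\widehat\sigma_jH(\widehat\rho_{ij};\widehat\tau_i,\widehat\tau_j)$, with $H$ from (5).
> 5. Return $\widehat b$ and $\widehat\Sigma=UV^T/(2n)+\widehat\Gamma$.

The analysis takes no union bound over coordinates. It uses the following inequality instead.

**Fact 1** (Theorem 1(i) of [CDP15]). *Let $G_1,\dots,G_d$ be jointly Gaussian, each with law $\mathcal N(0,I_\ell)$. Suppose their joint covariance is $\preceq\mathrm{diag}(p_1I_\ell,\dots,p_dI_\ell)$. Then $\mathbb E\prod_if_i(G_i)\le\prod_i(\mathbb Ef_i(G_i)^{p_i})^{1/p_i}$ for all non-negative measurable $f_i$.*

Let $G_i$ collect the $i$-th coordinates of several independent $\mathcal N(0,R)$ vectors. Since $\Sigma\preceq I$, we may take $p_i=\sigma_i^{-2}$. For real functions $F_i$ this gives

$$\mathbb E\exp\Big(\sum_i\sigma_i^2F_i(G_i)\Big)\le\prod_i\big(\mathbb Ee^{F_i(G_i)}\big)^{\sigma_i^2}.\tag{2}$$

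### 4.2 Estimate $\sigma_i$ and $b(i)$

Let $\mu_i$ be the $\lceil n/2\rceil$-th smallest of $x_1(i),\dots,x_n(i)$. Let $q_i$ be the fraction of these values that are positive, clipped to $[Q(\eta),1/2]$. With $J(a)=\mathbb E(g-a)_+=\phi(a)-aQ(a)$, set

$$\widehat\tau_i=Q^{-1}(q_i)\in[0,\eta],\qquad \widehat\sigma_i=\frac{\sum_m(x_m(i)-\mu_i)_+}{nJ(\widehat\tau_i)},\qquad \widehat b(i)=\mu_i-\widehat\sigma_i\widehat\tau_i.\tag{3}$$

For the analysis, define
$$\tau_i=\frac{\mu_i-b(i)}{\sigma_i},\qquad\lambda_i=\frac{\widehat\sigma_i}{\sigma_i},\qquad\Delta_i=|\widehat\tau_i-\tau_i|+|\lambda_i-1|.$$
Because $\mu_i\ge0$, every sample satisfies $(x(i)-\mu_i)_+=\sigma_i(g(i)-\tau_i)_+$.

**Lemma 1.** *For every $i$, we have $\|\Delta_i\|_{\psi_2}\le L/\sqrt n$ and $|\widehat b(i)-b(i)|\le(1+\eta)\sigma_i\Delta_i$.*

### 4.3 Estimate the Linear Part

Define

$$U(i,m)=\frac{(x'_m(i)-\mu_i)_+-(x''_m(i)-\mu_i)_+}{Q(\widehat\tau_i)},\qquad V(j,m)=\widehat\sigma_j\,\frac{\mathbf 1(x'_m(j)>\mu_j)-\mathbf 1(x''_m(j)>\mu_j)}{\phi(\widehat\tau_j)}.\tag{4}$$

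For standard normals $g,g'$ with correlation $\rho$, let

$$K(\rho;a,a')=\mathrm{Cov}\big((g-a)_+,\mathbf 1(g'>a')\big),\qquad H(\rho;a,a')=\rho-\frac{K(\rho;a,a')}{Q(a)\phi(a')}.\tag{5}$$

**Lemma 2.** *We have*
$$K(\rho;a,a')=\phi(a')\int_0^\rho Q\Big(\frac{a-sa'}{\sqrt{1-s^2}}\Big)\,ds.$$
*In particular, $H(\rho;0,0)=0$ and $H(0;a,a')=0$. Moreover:*

*(i) $K(\rho;a,a')$ is $|\rho|$-Lipschitz in each of $a,a'\in\mathbb R$.*

*(ii) For $a,a'\in[0,\eta]$, the derivative of $H$ in its first argument satisfies $|H'(s)|\le L|s|$ on $(-1,1)$ and $|H'(s)|\le1$ on $(-1,0]$.*

The fluctuations of $UV^T$ are controlled by the next lemma.

**Lemma 3.** *Let $f_i,h_i:\mathbb R^2\to\mathbb R$ have mean zero under $\mathcal N(0,I_2)$, with $\|f_i\|_{\psi_2}\le1$ and $|h_i|\le1$. Put*
$$u_m(i)=\sigma_if_i(g'_m(i),g''_m(i)),\qquad v_m(i)=\sigma_ih_i(g'_m(i),g''_m(i)),\qquad S=\sum_{m=1}^n(u_mv_m^T-\mathbb Eu_mv_m^T).$$
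*Then for every integer $p\ge r$,*
$$\big\|[u_1\cdots u_n]\big\|_{L_{2p}}\le C\sqrt{n+p},\qquad \|S\|_{L_{2p}}\le C\sqrt{p(n+p)},\qquad \big\|\|S\|_F\big\|_{L_{2p}}\le C\sqrt{rpn}.$$

Let $\Gamma(i,j)=\sigma_i\sigma_jH(\rho_{ij};\widehat\tau_i,\widehat\tau_j)$. This is the correction that Step 4 would make if it knew the true norms and correlations.

**Lemma 4.** *Suppose $n\ge t$, and put $\zeta=\sqrt{(r+t)/n}$. With probability at least $1-4e^{-t}$,*
$$\|\widehat b-b\|\le L\zeta,\qquad \Big\|\frac{UV^T}{2n}+\Gamma-\Sigma\Big\|\le L(\zeta+\zeta^2),\qquad \Big\|\frac{UV^T}{2n}+\Gamma-\Sigma\Big\|_F\le L\sqrt r\,\zeta.$$

### 4.4 Estimate $\rho_{ij}$

The pilot estimate uses the samples on which both units exceed their thresholds. Each such sample gives an unbiased estimate of $1+\rho$, with fluctuations that stay small however rare these samples are.

**Lemma 5.** *Let $g,g'$ be jointly normal and standard, with correlation $\gamma-1$. Let $a,a'\in[-\Delta,\bar a]$, where $0\le\Delta\le1$ and $\bar a\ge0$. Put*
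$$\varphi=\min(g-a,\,g'-a'),\qquad T=(g+g')\varphi,\qquad\alpha=\mathbb P[\varphi>0].$$
*If $\alpha>0$, then conditionally on $\varphi>0$,*
$$\mathbb ET=\gamma,\qquad\|T\|_{\psi_1}\le C(\gamma+\Delta),\qquad\|\varphi\|_{\psi_1}\le C.$$
*If $\gamma>0$, then $\alpha\ge c\sqrt\gamma\,\exp\big(-(\bar a/\sqrt\gamma+2)^2\big)$.*

*Proof.* The variables $s=(g+g')/2$ and $s'=(g-g')/2$ are independent, with variances $\gamma/2$ and $1-\gamma/2$. We have $\varphi=s-\ell$, where
$$\ell=\max(a-s',\,a'+s')\ge(a+a')/2\ge-\Delta.$$
Condition on $s'$. Gaussian integration by parts gives $\mathbb E[2s(s-\ell)_+]=\gamma\,\mathbb P[s>\ell]$, which proves the identity for the mean.

It suffices to prove the Orlicz bounds for each fixed $s'$. Suppose first that $\ell\ge0$; this case contributes only when $\gamma>0$. On $\{s>\ell\}$ we have $0\le T\le2(s^2-\ell^2)$ and $\varphi^2\le s^2-\ell^2$. Since $Q(y)e^{y^2/2}$ decreases on $[0,\infty)$,
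$$\mathbb P[s^2-\ell^2>\gamma y\mid s>\ell]\le e^{-y}.$$
If instead $\ell<0$, then $\mathbb P[s>\ell]\ge1/2$. On this event $\varphi\le|s|+\Delta$ and $|T|\le2s^2+2\Delta|s|$. The bounds follow in both cases.

Finally, $\varphi>0$ whenever $|s'|\le\sqrt\gamma$ and $s>\bar a+\sqrt\gamma$. Hence $\alpha\ge c\sqrt\gamma\,Q\big(\sqrt2(\bar a/\sqrt\gamma+1)\big)$. Now use $Q(y)\ge\phi(y+1)$ for $y\ge0$. ∎

To turn this into an estimator, put $y_m(i)=(x'_m(i)-\mu_i)_+/\widehat\sigma_i$. Let $N_{ij}$ count the indices $m$ with $y_m(i)y_m(j)>0$, and set

$$B_{ij}=\sum_m\big(y_m(i)+y_m(j)+\widehat\tau_i+\widehat\tau_j\big)\min\{y_m(i),y_m(j)\},\qquad \widehat\rho_{ij}=\min\Big\{1,\ \frac{B_{ij}}{\max(N_{ij},\sqrt{nt})}-1\Big\}.\tag{6}$$

If $\widehat\sigma_i\widehat\sigma_j=0$, take $B_{ij}=N_{ij}=0$. In all cases $\widehat\rho_{ij}\in[-1,1]$.

**Lemma 6.** *Suppose $\eta>0$, $\nu\ge C$, and $\gamma_0:=16\eta^2/\ln\nu\le1/4$. For all $i,j$ there is a random variable $Z_{ij}\ge0$ with*
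$$|\widehat\rho_{ij}-\rho_{ij}|\le2\gamma_0\mathbf 1(\rho_{ij}\le-1/2)+Z_{ij},\qquad\|Z_{ij}\|_{L_{2t}}\le L/\sqrt\nu.$$

The slowly decaying term occurs only on strongly anticorrelated pairs. The spectral bound below depends on this.

### 4.5 Estimate $WW^T$ and $b$

Running times count arithmetic operations and evaluations of the scalar functions $\phi,Q,Q^{-1},H$.

**Theorem 1.** *There is a universal constant $C$ with the following property. Let $\mathcal D(W,b)$ have bias level $\eta\ge0$, let $\epsilon,\delta\in(0,1)$, and put $t=\ln(8/\delta)$. Run Algorithm 1 on $3n$ samples.*

*(a) If $n\ge C(\epsilon^{-2}+e^{C\eta^2/\epsilon})\,t$, then (F) holds with probability at least $1-\delta$.*

*(b) If $n\ge C(e^{C\eta^2}r\epsilon^{-2}+e^{C\eta^2/\epsilon})\,t$, then (S) holds with probability at least $1-\delta$.*

*(c) If $\eta=0$, then $n\ge C(r+t)/\epsilon^2$ suffices in (b).*

*For $\eta=0$ the algorithm takes $O(nd)$ time and space, and $\widehat\Sigma$ is returned in factored form. For $\eta>0$ it takes $O(nd^2)$ time and $O(nd+d^2)$ space.*

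*Proof.* If $\eta=0$, then $\Gamma=0$ and $L$ is a universal constant. Lemma 4 gives (c), and hence (b). It also gives (a), because $\zeta\le\sqrt{2r/\nu}$.

Now let $\eta>0$. Either sample bound implies $\nu\ge C$ and $\gamma_0\le\epsilon/16$, so Lemma 6 applies. By Lemma 1, the quantity $|\lambda_i\lambda_j-1|\le\Delta_i+\Delta_j+\Delta_i\Delta_j$ has $L_{2t}$ norm at most $L/\sqrt\nu$. We may therefore enlarge $Z_{ij}$ so that it also dominates $|\lambda_i\lambda_j-1|$.

Fix $i,j$, and drop the indices and the last two arguments of $H$. Then
$$\frac{(\widehat\Gamma-\Gamma)(i,j)}{\sigma_i\sigma_j}=(\lambda_i\lambda_j-1)H(\widehat\rho)+\big(H(\widehat\rho)-H(\rho)\big).$$
Since $|\widehat\rho|\le2|\rho|+Z$, Lemma 2(ii) bounds the first term in absolute value by $L(|\rho|Z+Z^2)$. If $\rho>-1/2$, it gives the same bound for the second term.

If $\rho\le-1/2$, the interval between $\rho$ and $\widehat\rho$ has length at most $2\gamma_0+Z$. Its part to the right of zero has length at most $Z$. The second term is then at most $2\gamma_0+LZ\le8\gamma_0\rho^2+L|\rho|Z$ in absolute value. So in both cases

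$$|(\widehat\Gamma-\Gamma)(i,j)|\le8\gamma_0(\Sigma\circ R)(i,j)+L\,E(i,j),\qquad E(i,j):=\sigma_i\sigma_j\big(|\rho_{ij}|Z_{ij}+Z_{ij}^2\big).\tag{7}$$

The Schur product theorem gives $0\preceq\Sigma\circ R\preceq I\circ R=I$, and (1) gives $\|\Sigma\circ R\|_F\le\|\Sigma\|_F\le\sqrt r$. By Minkowski's inequality,
$$\big\|\|E\|_F^2\big\|_{L_{t/2}}\le\sum_{i,j}\|E(i,j)\|_{L_t}^2\le L\Big(\frac r\nu+\frac{r^2}{\nu^2}\Big).$$
Markov's inequality then gives $\|E\|_F\le L(\sqrt{r/\nu}+r/\nu)$ with probability at least $1-e^{-t}$.

Both matrix norms respect entrywise domination by a non-negative matrix. Combining (7) with Lemma 4, we obtain, with probability at least $1-5e^{-t}\ge1-\delta$,
$$\|\widehat\Sigma-\Sigma\|\le8\gamma_0+L\Big(\sqrt{\frac r\nu}+\frac r\nu\Big),\qquad \|\widehat\Sigma-\Sigma\|_F\le8\gamma_0\sqrt r+\frac{Lr}{\sqrt\nu},\qquad\|\widehat b-b\|\le L\sqrt{\frac r\nu}.$$

Since $8\gamma_0\le\epsilon/2$, guarantee (S) holds once $\nu\ge Lr/\epsilon^2$. This proves (b). Guarantee (F) holds once $\nu\ge L/\epsilon^2$. For $\eta\le1$ we have $L/\epsilon^2\le C/\epsilon^2$, and for $\eta>1$ we have $L/\epsilon^2\le Ce^{C\eta^2/\epsilon}$. This proves (a).

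Steps 1 and 2 take $O(nd)$ time, using linear-time selection for the medians. Steps 4 and 5 take $O(n)$ time per pair. ∎

To obtain a weight matrix, symmetrize $\widehat\Sigma$, replace its negative eigenvalues by zero, and take a square root. This extra step does not increase the Frobenius error and at most doubles the spectral error.

## 5 Lower Bounds

Let $n_F$ be the least number of samples from which some estimator achieves (F) with probability $1-\delta$ on all models of bias level $\eta$, in all dimensions. Define $n_S$ in the same way for (S), over models of stable rank at most $r$. The estimator may know $\eta$ and $r$, and its running time is unrestricted. Throughout this section, $\epsilon\le1/20$, $\delta\le1/8$ and $r\ge2$.

**Theorem 2** (Exponential term).
$$n_F\ge\tfrac12e^{\eta^2/(\sqrt8\,\epsilon)}\ln\tfrac1{2\delta},\qquad n_S\ge\tfrac12e^{\eta^2/(4\epsilon)}\ln\tfrac1{2\delta}.$$

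*Proof.* The matrices $\Sigma$ of the models $P_0$ and $P_\gamma$ in Claim 1 differ by $\sqrt2\gamma$ in Frobenius norm and by $\gamma$ in spectral norm. Both models have $\|W\|^2\le\|W\|_F^2=2$. So an estimator satisfying (F) distinguishes them when $\gamma>\sqrt8\,\epsilon$, and one satisfying (S) does so when $\gamma>4\epsilon$.

A test on $n$ samples with both error probabilities at most $\delta$ must satisfy
$$2\delta\ge(1-\mathrm{TV}(P_0,P_\gamma))^n\ge\exp(-2ne^{-\eta^2/\gamma}).$$
Let $\gamma$ decrease to the relevant threshold. ∎

**Theorem 3** (Polynomial term).
$$n_F\ge c\,e^{\eta^2/4}\,\frac{\ln(1/\delta)}{\epsilon^2},\qquad n_S\ge c\,e^{\eta^2/4}\,\frac{r+\ln(1/\delta)}{\epsilon^2}.$$

Together, these theorems match parts (a) and (c) of Theorem 1, and part (b) for constant $\delta$, up to the values of the universal constants. The constants in the exponents of Theorem 2 are exact.

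**Theorem 4** (Exact exponents). *Fix $\eta>0$, $\delta$ and $r$. As $\epsilon\to0$,*
$$\epsilon\ln n_F\to\frac{\eta^2}{\sqrt8},\qquad\epsilon\ln n_S\to\frac{\eta^2}4.$$
*Both limits are attained by estimators that run in $O(nd^2)$ time.*

## 6 Open Problems

### 6.1 The Spectral Bound

For $\eta>0$, our upper bound on $n_S$ contains $r\ln(1/\delta)$, while the lower bound contains $r+\ln(1/\delta)$. We have also not determined the constant in the factor $e^{\Theta(\eta^2)}$ that multiplies $r/\epsilon^2$.

### 6.2 Linear Time with Negative Bias

The correction $\widehat\Gamma$ is computed one pair at a time. We do not know whether the guarantees of Theorem 1 can be reached in $O(nd)$ time when $\eta>0$.

## 7 Conclusion

We determined how the bias governs the cost of recovering a one-layer ReLU generative model. With non-negative bias, linear time and a dimension-free number of samples suffice. The $\epsilon^{-2}$ rate persists up to bias level of order $\sqrt{\epsilon\ln(1/\epsilon)}$. Beyond that level, nearly opposite rows make the cost exponential in $\eta^2/\epsilon$.

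## References

[Ame74] T. Amemiya. Multivariate regression and simultaneous equation models when the dependent variables are truncated normal. *Econometrica*, 1974.

[BDGW25] A. Bhattacharyya, C. Daskalakis, T. Gouleakis, Y. Wang. Learning high-dimensional Gaussians from censored data. arXiv:2504.19446, 2025.

[BJGV22] S. Bulusu, G. Joseph, M. C. Gursoy, P. Varshney. Learning distributions generated by single-layer ReLU networks in the presence of arbitrary outliers. *NeurIPS*, 2022.

[BK18] R. F. Barber, M. Kolar. ROCKET: Robust confidence intervals via Kendall's tau for transelliptical graphical models. *Annals of Statistics*, 2018.

[Bus52] J. Bussgang. Crosscorrelation functions of amplitude-distorted Gaussian signals. MIT technical report, 1952.

[CDP15] W.-K. Chen, N. Dafnis, G. Paouris. Improved Hölder and reverse Hölder inequalities for Gaussian random vectors. *Advances in Mathematics*, 2015. arXiv:1306.2410.

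[CS26] J. Chen, D. Sanz-Alonso. Concentration inequalities for sample cross-covariances. arXiv:2605.16733, 2026.

[DGTZ18] C. Daskalakis, T. Gouleakis, C. Tzamos, M. Zampetakis. Efficient statistics, in high dimensions, from truncated samples. *FOCS*, 2018.

[DMR22] S. Dirksen, J. Maly, H. Rauhut. Covariance estimation under one-bit quantization. *Annals of Statistics*, 2022.

[Hyv07] A. Hyvärinen. Some extensions of score matching. *Computational Statistics & Data Analysis*, 2007.

[Jan97] S. Janson. *Gaussian Hilbert Spaces*. Cambridge University Press, 1997.

[JKURP23] A. Jalal, J. Kang, A. Uppal, K. Ramchandran, E. Price. Learning a 1-layer conditional generative model in total variation. *NeurIPS*, 2023.

[KL17] V. Koltchinskii, K. Lounici. Concentration inequalities and moment bounds for sample covariance operators. *Bernoulli*, 2017.

[LKW22] S. Liu, T. Kanamori, D. J. Williams. Estimating density models with truncation boundaries using score matching. *JMLR*, 2022.

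[MZ14] R. Mitra, C.-H. Zhang. Multivariate analysis of nonparametric estimates of large correlation matrices. arXiv:1403.6195, 2014.

[Pla54] R. L. Plackett. A reduction formula for normal multivariate integrals. *Biometrika*, 1954.

[Tsy09] A. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.

[Ver18] R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

[WDS19] S. Wu, A. G. Dimakis, S. Sanghavi. Learning distributions generated by one-layer ReLU networks. *NeurIPS*, 2019. arXiv:1909.01812.

## A Proof of Lemma 1

Drop the index $i$. Put $\tau^*=\max(0,-b/\sigma)\in[0,\eta]$, and let $M$ be the $\lceil n/2\rceil$-th smallest of $g_1,\dots,g_n$. The ReLU is monotone, so $\tau=\max(M,-b/\sigma)$ and $|\tau-\tau^*|\le|M|$.

For $s>0$, Chernoff's bound gives
$$\mathbb P[|M|>s]\le2\big(4Q(s)(1-Q(s))\big)^{n/2}=2\big(1-\mathbb P[|g|\le s]^2\big)^{n/2}\le2e^{-ns^2/4}.$$
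The last step holds because the square $[-s,s]^2$ contains the disc of radius $s$. Thus $\|\tau-\tau^*\|_{\psi_2}\le C/\sqrt n$.

The fraction of positive samples has mean $Q(-b/\sigma)$, and clipping this mean gives $Q(\tau^*)$. Clipping is $1$-Lipschitz, and $Q^{-1}$ is $1/\phi(\eta)$-Lipschitz on $[Q(\eta),1/2]$. Hoeffding's inequality therefore gives $\|\widehat\tau-\tau^*\|_{\psi_2}\le L/\sqrt n$.

Both $J(a)$ and $(g-a)_+$ are $1$-Lipschitz in $a$, so
$$J(\widehat\tau)\,|\lambda-1|\le|\tau-\tau^*|+\Big|\frac1n\sum_m(g_m-\tau^*)_+-J(\tau^*)\Big|+|\tau^*-\widehat\tau|.$$
The middle term has $\psi_2$ norm at most $C/\sqrt n$. Also $J(\widehat\tau)\ge Q(\eta+1)\ge1/L$. This proves the bound on $\Delta$.

The second assertion follows from $\widehat b-b=\sigma(\tau-\lambda\widehat\tau)$ and $0\le\widehat\tau\le\eta$. ∎

## B Proof of Lemma 2

Let $\phi_s$ be the standard bivariate normal density with correlation $s$. Plackett's identity [Pla54] states that
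$$\mathrm{Cov}\big(\mathbf 1(g>y),\mathbf 1(g'>a')\big)=\int_0^\rho\phi_s(y,a')\,ds.$$
Integrating over $y>a$ gives the formula for $K$.

Each partial derivative of $\phi(a')Q\big((a-sa')/\sqrt{1-s^2}\big)$ with respect to $a$ or $a'$ is bounded in absolute value by
$$\frac{\|\phi'\|_\infty+\|\phi\|_\infty^2}{\sqrt{1-s^2}}\le\frac1{2\sqrt{1-s^2}}.$$
Since $\frac12\arcsin|\rho|\le|\rho|$, part (i) follows.

For (ii), write
$$H'(s)=1-\frac{Q(a_s)}{Q(a)},\qquad a_s=\frac{a-sa'}{\sqrt{1-s^2}}.$$
If $s\le0$, then $a_s\ge a$, so $0\le H'(s)\le1$. If $|s|\le1/2$, then $|a_s-a|\le2\eta|s|$, so $|H'(s)|\le\eta|s|/Q(\eta)$. If $|s|>1/2$, then $|H'(s)|\le1/Q(\eta)\le2|s|/Q(\eta)$. ∎

## C Proof of Lemma 3

We use a general moment inequality, proved by the standard decoupling and net arguments [Ver18, Chapters 4 and 6].

**Lemma 7.** *Let $X_1,\dots,X_n$ be independent centered random matrices with finite moments, and let $Y=\sum_mX_m$. For every integer $p\ge1$,*
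$$\|Y\|_{L_{2p}}\le\Big\|\sum_mX_mX_m^T\Big\|_{L_p}^{1/2}+C\sup_{\|w\|=1}\|Yw\|_{L_{2p}}+\frac4{\sqrt p}\big\|\|Y\|_F\big\|_{L_{2p}}.$$
*If the matrices have one row, the last term can be omitted.*

*Proof.* Write $M=\|Y\|_{L_{2p}}$, $\omega=\sup_w\|Yw\|_{L_{2p}}$ and $F=\|\|Y\|_F\|_{L_{2p}}$. Let $Y'=\sum_mX'_m$ be an independent copy of $Y$, and let a subscript $I$ denote the partial sum over $I$.

For a uniformly random $I\subseteq\{1,\dots,n\}$, we have $\sum_{m\ne l}X_mX_l^T=4\,\mathbb E_I\,Y_IY_{I^c}^T$. For fixed $I$, the matrix $Y_IY_{I^c}^T$ has the same law as the conditional expectation of $YY'^T$ given $(X_m)_{m\in I}$ and $(X'_l)_{l\notin I}$. Jensen's inequality gives
$$M^2=\|YY^T\|_{L_p}\le\Big\|\sum_mX_mX_m^T\Big\|_{L_p}+4\|YY'^T\|_{L_p}.$$

Let $P$ project onto the top $p$ right singular vectors of $Y'$, or onto the whole space if there are fewer than $p$ columns. Let $P^\perp$ be the complementary projection. Then $\|Y'P^\perp\|\le\|Y'\|_F/\sqrt p$, and $Y'P^\perp=0$ if there is one row. Moreover,
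$$\|YY'^T\|\le\|YP\|\,\|Y'\|+\|Y\|\,\|Y'P^\perp\|.$$

Given $Y'$, the unit sphere in the range of $P$ has a $1/2$-net of size at most $5^p$. Hence $\|YP\|_{L_{2p}}\le2\sqrt5\,\omega$. By Cauchy–Schwarz,
$$M^2\le\Big\|\sum_mX_mX_m^T\Big\|_{L_p}+4M\big(2\sqrt5\,\omega+F/\sqrt p\big),$$
without the $F$ term in the one-row case. Solving for $M$ finishes the proof. ∎

**One sample.** Write $u=u_1$ and $v=v_1$. Applying (2) with $F_i=w(i)f_i/\sigma_i$ gives $\mathbb Ee^{\langle w,u\rangle}\le e^{C\|w\|^2}$ for all $w$, and the same holds for $v$. So all unit marginals of $u$ and $v$ have $\psi_2$ norm at most $C$. In particular $\|\mathbb Euv^T\|\le C$.

Applying (2) with $F_i=f_i^2$ gives $\mathbb Ee^{\|u\|^2}\le2^r$. Thus $\chi_m=(\|u_m\|^2-r)_+$ satisfies $\mathbb P[\chi_m>s]\le e^{-s}$. Also $\|v_m\|^2\le r$ always. For unit $w$, Bernstein's inequality and $p\ge r$ now give

$$\Big\|\sum_m\big(\langle w,u_m\rangle^2+\langle w,v_m\rangle^2+\chi_m\big)\Big\|_{L_p}\le C(n+p),\qquad\Big\|\sum_m\|u_m\|^2\Big\|_{L_p}\le Cnp.\tag{8}$$

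**The matrix $[u_1\cdots u_n]$.** Apply Lemma 7 to $X_m=e_mu_m^T$, where $e_m$ is a standard basis vector. Here $\|\sum_mX_mX_m^T\|=\max_m\|u_m\|^2\le r+\sum_m\chi_m$. By (8), each of the three terms in Lemma 7 is at most $C\sqrt{n+p}$. This is the first bound.

**The Frobenius norm of $S$.** Let $\xi_m=v_m(j)/\sigma_j\in[-1,1]$, and apply the one-row case of Lemma 7 to $X_m=(\xi_mu_m-\mathbb E\xi_mu_m)^T$. We have $\sum_m\|X_m\|^2\le2\sum_m\|u_m\|^2+Cn$. Each $X_mw$ is centered with $\psi_2$ norm at most $C$. Therefore $\|Se_j\|_{L_{2p}}\le C\sigma_j\sqrt{np}$. Minkowski's inequality applied to $\|S\|_F^2=\sum_j\|Se_j\|^2$ gives the third bound.

**The spectral norm of $S$.** Repeat the preceding step with $\xi_m=\langle w,v_m\rangle$ for a unit vector $w$. Since $\xi_m^2\le r$,
$$\xi_m^2\|u_m\|^2\le r\xi_m^2+r\chi_m.$$
So $\|\sum_m\|X_m\|^2\|_{L_p}\le Cr(n+p)$ by (8). The unit marginals of $X_m$ now have $\psi_1$ norm at most $C$, so their sums have $L_{2p}$ norm at most $C(\sqrt{np}+p)$. Hence
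$$\sup_{\|w\|=1}\|Sw\|_{L_{2p}}\le C\sqrt{p(n+p)}.$$

Finally, apply Lemma 7 to $X_m=u_mv_m^T-\mathbb Euv^T$. In this case
$$\sum_mX_mX_m^T\preceq2r\sum_mu_mu_m^T+CnI.$$
By the bounds already proved, the three terms of Lemma 7 are at most $C\sqrt{r(n+p)}$, $C\sqrt{p(n+p)}$ and $C\sqrt{rn}$. This gives the second bound. ∎

## D Proof of Lemma 4

The variable $\Delta_i$ depends only on $(g_m(i))_{m\le n}$. By Lemma 1, we may apply (2) with $F_i=n\Delta_i^2/L^2$ and bound its right side by $2^r$. So, with probability at least $1-e^{-t}$,

$$\Big(\sum_i\sigma_i^2\Delta_i^2\Big)^{1/2}\le L\zeta.\tag{9}$$

This gives the bound on $\widehat b$. Now condition on a first batch satisfying (9). Let $V_0$ be $V$ with $\sigma_j$ in place of $\widehat\sigma_j$. The error has three parts.

**Thresholds.** By (4) and (5),
$$\mathbb E\Big[\frac{UV_0^T}{2n}\Big](i,j)=\sigma_i\sigma_j\frac{K(\rho_{ij};\tau_i,\tau_j)}{Q(\widehat\tau_i)\phi(\widehat\tau_j)},\qquad(\Sigma-\Gamma)(i,j)=\sigma_i\sigma_j\frac{K(\rho_{ij};\widehat\tau_i,\widehat\tau_j)}{Q(\widehat\tau_i)\phi(\widehat\tau_j)}.$$
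By Lemma 2(i), these differ by at most $L|\Sigma(i,j)|(\Delta_i+\Delta_j)$. By (1) and (9), the difference of the two matrices has Frobenius norm at most $L\zeta$.

**Sampling.** The entries of $U$ and $V_0$ are centered, with
$$|U(i,m)|\le\frac{\sigma_i|g'_m(i)-g''_m(i)|}{Q(\eta)},\qquad|V_0(j,m)|\le\frac{\sigma_j}{\phi(\eta)}.$$
So Lemma 3 applies after division by $L$. Take $p=\lceil r+t\rceil$ and use Markov's inequality three times. With probability at least $1-3e^{-t}$, we have $\|U\|\le L\sqrt n(1+\zeta)$, and the matrix $(UV_0^T-\mathbb EUV_0^T)/(2n)$ has spectral norm at most $L(\zeta+\zeta^2)$ and Frobenius norm at most $L\sqrt r\,\zeta$.

**Row norms.** By (9), $\|V-V_0\|_F\le L\sqrt n\,\zeta$. Therefore
$$\frac{\|U(V-V_0)^T\|_F}{2n}\le L\zeta(1+\zeta).$$
Since $t\le n$, we have $1+\zeta\le3\sqrt r$. Adding the three parts proves the lemma. ∎

## E Proof of Lemma 6

Fix $i,j$ and write $\rho=\rho_{ij}$, $\gamma=1+\rho$, $\Delta=\Delta_i+\Delta_j$, $N=N_{ij}$ and $B=B_{ij}$. The bounds (10) and (11) below hold for any $t\ge2$ with $\nu=n/t\ge16$. We reuse them in Appendix G.

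Let $\mathcal E=\{\Delta\le\nu^{-1/4}\}$. Off $\mathcal E$ the error is at most $2\le2\Delta^2\sqrt\nu$, and by Lemma 1 this has $L_{2t}$ norm at most $L/\sqrt\nu$. We include it in $Z_{ij}$ and condition on a first batch in $\mathcal E$. Then $\Delta\le1/2$ and $\tau_i,\tau_j\in[-\Delta,\eta+\Delta]$.

**The summands.** Apply Lemma 5 to $(g'_m(i),g'_m(j))$ with thresholds $\tau_i,\tau_j$. The samples counted by $N$ are those with $\varphi>0$, so $N\sim\mathrm{Bin}(n,\alpha)$. For such a sample, let $\widehat T$ be its summand in $B$, and put
$$T^\circ=\big((g'_m(i)-\tau_i)+(g'_m(j)-\tau_j)+\widehat\tau_i+\widehat\tau_j\big)\varphi.$$
Then $|T^\circ-T|\le\Delta\varphi$. All four terms in the bracket are non-negative, and $1/\lambda_i,1/\lambda_j\in[1-2\Delta,1+2\Delta]$. Hence $(1-2\Delta)^2T^\circ\le\widehat T\le(1+2\Delta)^2T^\circ$, which gives
$$|\widehat T-T|\le6\Delta(|T|+\varphi).$$

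Given the set of counted samples, the summands are therefore i.i.d., with mean within $C\Delta$ of $\gamma$ and with $\psi_1$ norm at most $C(\gamma+\Delta)$. Bernstein's inequality bounds the conditional $L_{4t}$ norm of $B-N\gamma$ by $C\Delta N+C(\gamma+\Delta)(\sqrt{Nt}+t)$. So for any fixed $N_0\ge t$ and $N'=\max(N,N_0)$, there is a random variable $\Xi\ge0$ with

$$\Big|\frac B{N'}-\gamma\Big|\le\Big(\Delta+\gamma\sqrt{t/N'}\Big)\Xi+\gamma\mathbf 1(N<N_0),\qquad\|\Xi\|_{L_{4t}}\le C.\tag{10}$$

If $\gamma\ge\nu^{-1/2}$, then $\Delta\le\sqrt\gamma$, and Lemma 5 also gives

$$\alpha\ge c\sqrt\gamma\,\exp\big(-(\eta/\sqrt\gamma+3)^2\big)\ge c\sqrt\gamma\,e^{-2\eta^2/\gamma}.\tag{11}$$

Now take $N_0=\sqrt{nt}=t\sqrt\nu$, so that (10) bounds $|\widehat\rho_{ij}-\rho|$. Set $\Xi=0$ off $\mathcal E$. The variables $\Delta\Xi$, $\Xi/\sqrt\nu$ and $\Xi^2/\sqrt\nu$ all have unconditional $L_{2t}$ norm at most $L/\sqrt\nu$, so they may be included in $Z_{ij}$.

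**Case 1: $\gamma\le\max(\gamma_0,\nu^{-1/2})$.** Then $\rho\le-1/2$. Using $N'\ge N_0$ and $y\le1+y^2$, the error is at most
$$\Delta\Xi+\gamma\nu^{-1/4}\Xi+\gamma\le2\gamma_0+\Delta\Xi+\frac{2+\Xi^2}{\sqrt\nu}.$$

**Case 2: $\gamma>\max(\gamma_0,\nu^{-1/2})$.** By (11), $\alpha\ge c\nu^{-3/8}$. Hence $n\alpha/2\ge N_0$ once $\nu\ge C$. Chernoff's bound gives
$$\mathbb P[N<n\alpha/2]\le e^{-n\alpha/8}\le e^{-t\sqrt\nu/4}.$$
This event contributes at most $2e^{-\sqrt\nu/8}\le C/\sqrt\nu$ to the $L_{2t}$ norm of the error. Outside it, the error is at most $\Delta\Xi+Y$, where $Y=\gamma\,\Xi\sqrt{2/(\nu\alpha)}$.

If $\gamma\ge\min(\eta^2,1/2)$, then (11) gives $\alpha\ge\sqrt\gamma/L$, and so $Y\le L\Xi/\sqrt\nu$.

Otherwise $\rho\le-1/2$ and $\gamma\le\eta^2\le\gamma_0\ln\nu$. Then
$$Y\le C\gamma_0(\ln\nu)\nu^{-5/16}\,\Xi\le C\gamma_0\nu^{-1/4}\,\Xi\le\gamma_0+\frac{C\,\Xi^2}{\sqrt\nu}.$$
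In every case the error has the claimed form. ∎

## F Proof of Theorem 3

Put $\beta=3\epsilon$ and $b=-\eta(1,\dots,1)$. For a unit vector $w\in\mathbb R^d$, let $P_w$ be the model with $\Sigma=I+\beta ww^T$, and let $P_*$ be the model with $\Sigma=I$. All row norms are at least $1$, so these models have bias level $\eta$. We first show that

$$\mathrm{KL}(P_w\|P_*)\le\chi^2(P_w\|P_*)\le C\epsilon^2e^{-\eta^2/4}.\tag{12}$$

All norms below are under the standard Gaussian measure. Before the ReLU, the likelihood ratio has the Hermite expansion
$$\Lambda=1+\sum_{q\ge1}\Lambda_q,\qquad\Lambda_q(g)=\frac{\beta^q}{2^qq!}\mathrm{He}_{2q}(\langle w,g\rangle),\qquad\|\Lambda_q\|_{L_2}\le\beta^q.$$
After the ReLU, the ratio is $\Pi^{\otimes d}\Lambda$, where $\Pi$ is the one-dimensional conditional expectation given $(g-\eta)_+$.

Let $f$ be a centered univariate polynomial of degree at most $2q$. Gaussian hypercontractivity [Jan97, Chapter 5] states that $\|f\|_{L_4}\le3^q\|f\|_{L_2}$. With Cauchy–Schwarz and $Q(\eta)\le1/2$, this gives
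$$\|\Pi f\|_{L_2}^2=\mathbb E[f^2\mathbf 1(g>\eta)]+\frac{(\mathbb E[f\mathbf 1(g>\eta)])^2}{1-Q(\eta)}\le2\,\mathbb E[f^2\mathbf 1(g>\eta)]\le2\cdot9^q\sqrt{Q(\eta)}\,\|f\|_{L_2}^2.$$

The same bound holds for $\Pi^{\otimes d}$ and centered polynomials of degree at most $2q$ in $d$ variables. To see this, group the Hermite terms by the nonempty set of variables they involve. The groups are orthogonal, and they remain so after applying $\Pi^{\otimes d}$ because $\Pi$ preserves means. Within a group, use the univariate bound in one involved variable and the fact that $\Pi$ is a contraction in the others.

It follows that
$$\sqrt{\chi^2(P_w\|P_*)}\le\sqrt2\,Q(\eta)^{1/4}\sum_{q\ge1}(3\beta)^q.$$
Since $3\beta<1/2$ and $Q(\eta)\le e^{-\eta^2/2}$, this proves (12).

For $d=1$, either (F) or (S) distinguishes the variances $1$ and $1+3\epsilon$. The two-point bound $2\delta\ge\frac12\exp(-n\,\mathrm{KL}(P_w\|P_*))$ [Tsy09, Chapter 2] gives the terms involving $\ln(1/\delta)$. These also account for the term involving $r$ when $r\le C$.

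For larger $r$, take $d=\lfloor r\rfloor$. There are $e^{cd}$ unit vectors with pairwise inner products at most $1/2$ in absolute value; normalized random sign vectors have this property by Hoeffding's inequality. The corresponding matrices $\Sigma$ are at spectral distance at least $\sqrt3\beta/2>2\epsilon(1+\beta)$ from one another. So an estimator satisfying (S) identifies $w$.

For uniformly chosen $w$, the mutual information between $w$ and $n$ samples is at most $n\max_w\mathrm{KL}(P_w\|P_*)$. Fano's inequality and (12) give $n\ge c\,e^{\eta^2/4}r/\epsilon^2$. ∎

## G Proof of Theorem 4

Theorem 2 gives the lower limits. For the upper limits, we modify the pilot estimate so that it returns the midpoint of the range it cannot resolve.

Fix $\theta\in(0,1/4)$ and put $\gamma_1=\eta^2/((1-3\theta)\ln n)$. Keep $\widehat b$, and output $\widetilde\Sigma(i,j)=\widehat\sigma_i\widehat\sigma_j\widetilde\rho_{ij}$, where
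$$\widetilde\rho_{ij}=\begin{cases}\min\{1,\,B_{ij}/N_{ij}-1\}&\text{if }N_{ij}\ge n^\theta,\\ -1+\gamma_1/2&\text{otherwise.}\end{cases}$$
This takes $O(nd^2)$ time. Below, $n$ is large, and implied constants depend only on $\eta,\theta,\delta$.

Use Appendix E with $t=2$ and $N_0=n^\theta$. The complement of $\mathcal E$ contributes $O(n^{-1/2})$ to the $L_2$ error. On $\mathcal E$ there are three possibilities.

- If $N\ge n^\theta$, then (10) bounds the error by $(\Delta+3n^{-\theta/2})\Xi$.
- If $N<n^\theta$ and $\gamma\le\gamma_1$, the error is at most $\gamma_1/2$.
- If $\gamma>\gamma_1$, the first inequality in (11) gives $n\alpha\ge n^{2\theta}$. So $N<n^\theta$ has probability at most $\exp(-n^{2\theta}/8)$.

Together with Lemma 1, this gives
$$|\widetilde\Sigma(i,j)-\Sigma(i,j)|\le\frac{\gamma_1}2A(i,j)+\sigma_i\sigma_jZ_{ij},\qquad A(i,j)=\sigma_i\sigma_j\mathbf 1(\rho_{ij}\le-1+\gamma_1),$$
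where $\|Z_{ij}\|_{L_2}=O(n^{-\theta/2})$. By Markov's inequality and Lemma 1, with probability at least $1-\delta$, the matrix $(\sigma_i\sigma_jZ_{ij})$ has Frobenius norm $O(rn^{-\theta/2})$ and $\|\widehat b-b\|=O(\sqrt{r/n})$.

It remains to bound $A$. For $\rho\in[-1,1]$,
$$\mathbf 1(\rho\le-1+\gamma_1)\le\frac{\rho^2-\rho^3}{2(1-\gamma_1)^3}.$$
By the Schur product theorem, both $\Sigma\circ R$ and $\Sigma\circ R\circ R$ lie between $0$ and $I$. So their difference has spectral norm at most $1$. The same theorem gives $\sum_{i,j}\sigma_i^2\sigma_j^2\rho_{ij}^3\ge0$. Consequently,
$$\|A\|\le\frac1{2(1-\gamma_1)^3},\qquad\|A\|_F^2\le\frac{r^2}{2(1-\gamma_1)^3}.$$

Thus (F) holds with $\epsilon=(1+o(1))\gamma_1/\sqrt8$, uniformly over all models of bias level $\eta$. For bounded $r$, (S) holds with $\epsilon=(1+o(1))\gamma_1/4$. Solving for $\ln n$ and letting $\theta\to0$ gives both limits. ∎
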